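\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers, square]{natbib}
\usepackage[colorlinks=true, citecolor=red, linkcolor=blue]{hyperref}
\usepackage[letterpaper, margin=1.2in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]

\newcommand{\arginf}{\mathop{\rm arginf}}
\newcommand{\wh}{\widehat}
\newcommand{\JS}{{\sf JS}}
\newcommand{\HS}{{\sf HS}}
\newcommand{\sig}{{\sf sigmoid}}

\title{Robust Estimation via GAN: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Liu, Yao and Zhu proved that a Jensen-Shannon GAN with one hidden layer estimates a Gaussian mean at the minimax rate $\frac{p}{n}\vee\epsilon^2$ under Huber's contamination model. Their proof and its later variants obtain the term $\frac{p}{n}$, free of logarithms, from chaining and the covering number theory of VC classes. We give a short proof that needs neither. The GAN objective is first identified with the halfspace distance, up to a small deterministic error. The sampling error of this distance is then controlled by counting cells in a hyperplane arrangement and inspecting one extremal pair of cells. No result from empirical process theory is assumed, and all constants are explicit. The same argument covers TV-GAN and elliptical distributions.
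\end{abstract}

\section{Introduction}

Huber's contamination model \citep{huber} for a normal mean asks for an estimate of $\theta\in\mathbb{R}^p$ from independent observations
\begin{equation}
X_1,\ldots,X_n\sim(1-\epsilon)N(\theta,I_p)+\epsilon Q,\label{eq:huber}
\end{equation}
where nothing is known about $Q$. Under the squared $\ell_2$ loss, the minimax rate is $\frac{p}{n}\vee\epsilon^2$ \citep{cgr}. The main theorem of Gao, Liu, Yao and Zhu \citep[Theorem 3.2]{glyz} states that the original GAN of \cite{goodfellow} attains this rate when its discriminator has one hidden layer and small output weights.

The difficult part of that theorem is a uniform deviation bound of order $\sqrt{p/n}$ over the discriminators. A union bound gives only $\sqrt{p\log(n/p)/n}$. To remove the logarithm, the proof in \cite{glyz} passes through McDiarmid's inequality, symmetrization, the contraction principle, Dudley's entropy integral, and the covering number theorem for VC-subgraph classes \citep[Theorem 2.6.7]{vw}.

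Later work clarified the deterministic part of the argument. Zhu, Jiao and Tse \citep{zjt} analyzed GANs as projections under a weakened distance, in the tradition of Donoho and Liu \citep{dl}. Zhu, Jiao and Jordan \citep{zjj} interpreted sigmoid discriminators as smoothed Kolmogorov-Smirnov statistics. The shortest related argument we know is that of Zhu, Jiao and Steinhardt \citep{zjs} for projection under the halfspace distance. The stochastic part, however, is imported: \cite{zjj} quotes the deviation lemmas of \cite{glyz,gyz}, and \cite{zjs} quotes the sharp VC inequality, whose textbook proof \citep{devroye} again rests on covering numbers and chaining.

This paper proves the theorem in full, including the stochastic part, by elementary means. The proof has three steps.
\begin{enumerate}
\item After rescaling, the JS-GAN objective is uniformly close to the halfspace distance, for \emph{every} pair of distributions (Proposition \ref{prop:HS}). The network therefore disappears before any probability is used.
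\item In a generic arrangement of $n\geq d$ hyperplanes in $\mathbb{R}^d$, every Hamming ball of radius $s\leq n$ contains at least a fraction $(s/en)^d$ of the cells (Lemma \ref{lem:cells}). This follows from Pascal's rule.
\item If a sum of random signs has a large increment between two cells, then it has large increments between all cells near a suitable extremal pair (Lemma \ref{lem:pair}). There are enough such pairs to cancel the logarithm, so a first moment calculation gives both the rate and the exponential confidence level.
\end{enumerate}

These steps have antecedents. The first combines the Taylor expansion of \cite{glyz}, used there as a lower bound at the population level, with the view of an activation as a distribution function taken in \cite{zjj}. In the second, the total number of cells is classical, and lower bounds on the size of balls in an arrangement go back to Chazelle and Welzl \citep{cw}. The third uses the double average of Garsia, Rodemich and Rumsey \citep{grr}, with their iteration replaced by the familiar analytic device of absorbing a H\"older seminorm. The resulting deviation inequality for halfspaces is well known up to constants. Our contribution is this short route to it and to the theorem. Extensions of \cite{glyz} in other directions include general $f$-GANs \citep{wu} and scatter estimation \citep{gyz}.

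Section \ref{sec:HS} relates the GAN objectives to halfspaces. Section \ref{sec:main} states the results for Gaussian means, and Section \ref{sec:ellip} treats elliptical distributions. Section \ref{sec:disc} compares the argument with earlier ones. The lemmas and theorems are proved in Section \ref{sec:pf}.

The following notation is used throughout. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $\|\cdot\|$ for the Euclidean norm, and $|A|$ for the size of a finite set. The empirical distribution is $\mathbb{P}_n=\frac1n\sum_{i=1}^n\delta_{X_i}$, and $E_P$ is the expectation under $X\sim P$. We set $\sig(t)=1/(1+e^{-t})$. For $y,z\in\{0,1\}^n$, $\rho(y,z)$ is the number of coordinates in which they differ, and $B_A(y,s)=\{z\in A:\rho(y,z)\leq s\}$.

\section{GAN and the Halfspace Distance}\label{sec:HS}

An \emph{activation} is a nondecreasing function $\sigma:\mathbb{R}\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. This includes all three choices in \cite{glyz}: the indicator $\mathbb{I}\{t\geq1\}$, the sigmoid, and the ramp $((t+1/2)\wedge1)\vee0$. For $\kappa>0$, the discriminators of \cite{glyz} are the functions $D=\sig\circ g$ with $g$ in
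$$\mathcal{G}_\kappa=\Bigg\{g(x)=\sum_{j\geq1}w_j\sigma(u_j^Tx+b_j):\ \sum_{j\geq1}|w_j|\leq\kappa,\ u_j\in\mathbb{R}^p,\ b_j\in\mathbb{R}\Bigg\}.$$
The JS-GAN objective is the supremum over these discriminators,
\begin{equation}
\JS_\kappa(P,P')=\sup_{D}\big[E_P\log D(X)+E_{P'}\log(1-D(X))+\log4\big].\label{eq:JS}
\end{equation}
We compare it with the halfspace distance \citep{dl},
$$\HS(P,P')=\sup_{H}|P(H)-P'(H)|,$$
where $H$ ranges over the sets $\{x:u^Tx+b\geq0\}$ with $u\in\mathbb{R}^p$ and $b\in\mathbb{R}$. We allow $u=0$. Clearly $\HS$ satisfies the triangle inequality.

\begin{proposition}\label{prop:HS}
For any activation $\sigma$, any $\kappa>0$, and any distributions $P,P'$ on $\mathbb{R}^p$,
\begin{gather}
\sup_{u,b}\big|E_P\sigma(u^TX+b)-E_{P'}\sigma(u^TX+b)\big|=\HS(P,P'),\label{eq:unit}\\
\HS(P,P')-\frac{\kappa}{2}\leq\frac{2}{\kappa}\JS_\kappa(P,P')\leq\HS(P,P').\label{eq:sandwich}
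\end{gather}
\end{proposition}
\begin{proof}
We have $\sigma(u^Tx+b)=\int_0^1\mathbb{I}\{\sigma(u^Tx+b)>t\}dt$, and each set in the integrand is a halfspace or the complement of one. This gives ``$\leq$'' in (\ref{eq:unit}). Bounded convergence gives ``$\geq$'', since $\sigma(m^2(u^Tx+b)+m)\to\mathbb{I}\{u^Tx+b\geq0\}$ as $m\to\infty$.

Next, $\log(2\,\sig(t))=t/2-\log\cosh(t/2)$ lies between $t/2-t^2/8$ and $t/2$. Since $1-\sig(t)=\sig(-t)$ and $|g|\leq\kappa$, the bracket in (\ref{eq:JS}) equals $\frac12(E_Pg-E_{P'}g)$ minus a number in $[0,\kappa^2/4]$. By (\ref{eq:unit}), the supremum of $E_Pg-E_{P'}g$ over $\mathcal{G}_\kappa$ is $\kappa\HS(P,P')$, and it is approached by single units of weight $\pm\kappa$. This proves (\ref{eq:sandwich}).
\end{proof}

\section{Robust Mean Estimation}\label{sec:main}

Write $P_\eta=N(\eta,I_p)$. The bounds below hold simultaneously for all minimizers. In fact, the proofs use only that the objective is no larger at the estimate than at the truth.

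\subsection{Results for TV-GAN}

The TV-GAN estimator with a logistic regression discriminator is
\begin{equation}
\wh\theta=\arginf_{\eta\in\mathbb{R}^p}\sup_{u,b}\big[E_{\mathbb{P}_n}\sig(u^TX+b)-E_{P_\eta}\sig(u^TX+b)\big].\label{eq:TV-est}
\end{equation}
Replacing $(u,b)$ by $(-u,-b)$ changes the sign of the bracket. By (\ref{eq:unit}), the objective is therefore exactly $\HS(\mathbb{P}_n,P_\eta)$.

\begin{thm}[Theorem 3.1 of \cite{glyz}]\label{thm:TV}
There are universal constants $c,C>0$ such that, whenever $\frac pn+\epsilon^2\leq c$, the estimator (\ref{eq:TV-est}) obeys
$$\|\wh\theta-\theta\|^2\leq C\left(\frac pn\vee\epsilon^2\right)$$
with probability at least $1-e^{-(p+n\epsilon^2)}$, for every $\theta$ and $Q$ in (\ref{eq:huber}).
\end{thm}

\subsection{Results for JS-GAN}

The main theorem concerns the estimator
\begin{equation}
\wh\theta=\arginf_{\eta\in\mathbb{R}^p}\JS_\kappa(\mathbb{P}_n,P_\eta).\label{eq:JS-est}
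\end{equation}
It assumes $\kappa=O(\sqrt{p/n}+\epsilon)$. We give the implicit constant a name,
\begin{equation}
0<\kappa\leq K\left(\sqrt{p/n}+\epsilon\right).\label{eq:kappa}
\end{equation}

\begin{thm}[Theorem 3.2 of \cite{glyz}]\label{thm:JS}
Let $\sigma$ be any activation, and let $\kappa$ satisfy (\ref{eq:kappa}). Put $c=\frac{1}{10}(124+K)^{-2}$ and $C=18(124+K)^2$. Whenever $\frac pn+\epsilon^2\leq c$, the estimator (\ref{eq:JS-est}) obeys
$$\|\wh\theta-\theta\|^2\leq C\left(\frac pn\vee\epsilon^2\right)$$
with probability at least $1-e^{-(p+n\epsilon^2)}$, for every $\theta$ and $Q$ in (\ref{eq:huber}).
\end{thm}

As in \cite{glyz}, there is no restriction on the width of the network, the inner weights, the intercepts, or the size of $\theta$. We have not tried to optimize the constants.

\section{Elliptical Distributions}\label{sec:ellip}

An elliptical distribution $EC(\theta,\Sigma,h)$ is symmetric about its center $\theta$. If $X$ has this distribution, then $u^T(X-\theta)$ has the law of $\sqrt{u^T\Sigma u}\,T$ for every $u$, where $T$ has the even density $h$. These are the only properties we need, and no moments are assumed.

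A normalization of $h$ is required to give $\Sigma$ a scale. The one printed in \cite[Section 5]{glyz} is $\int\sigma(1-\sigma)h=1$, and the proof there uses it with $\sigma(1-\sigma)=\sig'$. Since $\sig'\leq1/4$, the value $1$ has to be replaced by a fixed $\alpha\in(0,1/4)$. With this correction, the next result contains Theorem 5.1 of \cite{glyz}.

\begin{thm}\label{thm:ellip}
Let $P_*=EC(\theta,\Sigma,h)$, where $\|\Sigma\|_{\rm op}\leq M$ and $\int\sig'(t)h(t)dt\geq\alpha$. Let $\mathcal{Q}$ be any family of elliptical distributions that contains $P_*$. Given independent observations from $(1-\epsilon)P_*+\epsilon Q$, let $\wh\theta$ be the center of a minimizer $\wh P$ of $\JS_\kappa(\mathbb{P}_n,\cdot)$ over $\mathcal{Q}$, with any activation and with $\kappa$ as in (\ref{eq:kappa}). Then the conclusion of Theorem \ref{thm:JS} holds with constants $c,C>0$ that depend only on $K$, $M$ and $\alpha$.
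\end{thm}

\section{Discussions}\label{sec:disc}

\paragraph{Why No Logarithm Appears.}
With $d=p+1$, the halfspaces correspond to about $(n/d)^d$ cells, and a union bound pays for all of them. However, an extremal pair of cells at distance $k$ is accompanied by about $(k/d)^{2d}$ pairs with comparable increments. The price is then of order $d\log(en/k)$ instead of $d\log(n/d)$. If $k$ is comparable to $n$, this is $O(d)$. If $k$ is much smaller, the extremal increment is larger relative to its standard deviation, by a factor $(n/k)^{1/4}$ that outweighs the logarithm. Only this one value of $k$ is ever examined.

\paragraph{Comparison with Earlier Proofs.}
Of the five tools used in \cite{glyz}, only symmetrization remains, and it is carried out in one display below. Proposition \ref{prop:HS} removes the contraction principle and the need for VC theory of real-valued functions. Lemmas \ref{lem:cells} and \ref{lem:pair} replace everything behind the sharp VC inequality quoted in \cite{zjs}: the VC dimension of halfspaces, Sauer's lemma, the covering number bound, chaining, and the bounded difference inequality. We construct no nets and sum over no scales.

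\paragraph{Scope.}
Lemma \ref{lem:cells} uses the geometry of hyperplanes, so we make no claim about general VC classes. The separate result of \cite{glyz} on deep ReLU networks, which has the slower rate $\frac{p\log p}{n}\vee\epsilon^2$, is not treated here.

\section{Proofs}\label{sec:pf}

Section \ref{sec:lem} bounds the sampling error of the halfspace distance, and Section \ref{sec:pf-main} deduces the theorems.

\subsection{Some Auxiliary Lemmas}\label{sec:lem}

Affine functions $f_1,\ldots,f_n$ on $\mathbb{R}^d$ are in \emph{general position} if the common zero set of any $j\leq d$ of them has dimension $d-j$, and no $d+1$ of them have a common zero. Their \emph{patterns} are the vectors $(\mathbb{I}\{f_i(v)>0\})_{i\leq n}$ at points $v$ where no $f_i$ vanishes. The points with a given pattern form an open convex polyhedron, called its \emph{cell}.

\begin{lemma}\label{lem:cells}
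Let $A$ be the set of patterns of $n$ affine functions in general position on $\mathbb{R}^d$, where $n\geq d\geq1$. Then
\begin{equation}
\frac{|B_A(y,s)|}{|A|}\geq\left(\frac{s}{en}\right)^d\qquad\text{for all $y\in A$ and all real $0<s\leq n$}.\label{eq:balls}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_d(k)=\sum_{j=0}^d\binom kj$. We show by induction on $n$, for all $n,d\geq0$, that
\begin{equation}
|A|=\Phi_d(n)\qquad\text{and}\qquad|B_A(y,k)|\geq\Phi_d(k)\quad\text{for }k=0,\ldots,n.\label{eq:pascal}
\end{equation}
This is trivial if $n=0$ or $d=0$, and so is the inequality for $k=0$. Otherwise, relabel the functions so that the hyperplane $\{f_n=0\}$ carries a facet of the cell of $y$. Let $A'$ and $A''$ be the sets of patterns of $f_1,\ldots,f_{n-1}$ on $\mathbb{R}^d$ and on this hyperplane, respectively. Both families are in general position, and $A''\subset A'$. A pattern in $A'$ has two extensions in $A$ if it belongs to $A''$, and one otherwise. By the choice of $f_n$, the vector $y^-=(y_1,\ldots,y_{n-1})$ belongs to $A''$. Appending a coordinate increases distances by at most one, so
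$$|A|=|A'|+|A''|,\qquad|B_A(y,k)|\geq|B_{A'}(y^-,k-1)|+|B_{A''}(y^-,k-1)|.$$
Pascal's rule $\Phi_d(k)=\Phi_d(k-1)+\Phi_{d-1}(k-1)$ now gives (\ref{eq:pascal}).

For $n\geq d\geq 1$, we have $(d/n)^d\Phi_d(n)\leq(1+d/n)^n\leq e^d$, so $|A|\leq(en/d)^d$. It remains to check that $|B_A(y,s)|\geq(s/d)^d$. This is clear for $s\leq d$. For $s>d$, take $k=\lfloor s\rfloor$ and use $\Phi_d(k)\geq\binom{k}{d}+\binom{k}{d-1}=\binom{k+1}{d}\geq(s/d)^d$.
\end{proof}

From now on, $\xi_1,\ldots,\xi_n$ are independent uniform signs.

\begin{lemma}\label{lem:pair}
Suppose a nonempty set $A\subset\{0,1\}^n$ satisfies (\ref{eq:balls}) for some $d\geq1$. Let $S(y)=\sum_{i=1}^n\xi_iy_i$ and $W=\max_{y,z\in A}|S(y)-S(z)|$. Then
$$\mathbb{E}\exp\left(\frac{W^2}{32n}\right)\leq e^{14d}.$$
\end{lemma}
\begin{proof}
Put $Z_{yz}=(S(y)-S(z))/\sqrt{\rho(y,z)}$, with $Z_{yy}=0$, and consider the average
$$\Gamma=\frac{1}{|A|^2}\sum_{y,z\in A}\exp(Z_{yz}^2/4)\geq1.$$
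For $y\neq z$, the variable $Z_{yz}$ is a normalized sum of independent signs. Expanding its even powers shows that its even moments are at most those of $G\sim N(0,1)$. Hence $\mathbb{E}\Gamma\leq\mathbb{E}e^{G^2/4}=\sqrt2$. Since $\sqrt2\,(256e)^{2d}\leq e^{14d}$, it suffices to prove that, for every choice of the signs,
\begin{equation}
\exp\left(\frac{W^2}{32n}\right)\leq(256e)^{2d}\,\Gamma.\label{eq:pointwise}
\end{equation}

We may assume $W>0$. Choose a pair $(y,z)$ that attains
$$L=\max_{y\neq z\in A}\frac{|S(y)-S(z)|}{\rho(y,z)^{1/4}},$$
and note that $L\geq Wn^{-1/4}$. Write $k=\rho(y,z)$ and $\lambda=\sqrt{k/n}\in(0,1]$. Take any $y'\in B_A(y,k/256)$ and $z'\in B_A(z,k/256)$. By the definition of $L$, both $|S(y')-S(y)|$ and $|S(z')-S(z)|$ are at most $Lk^{1/4}/4$. Therefore $|S(y')-S(z')|\geq Lk^{1/4}/2$. As $\rho(y',z')\leq2k$, we get
$$\frac{Z_{y'z'}^2}{4}\geq\frac{L^2}{32\sqrt k}\geq\frac{W^2}{32n\lambda}.$$
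By (\ref{eq:balls}), such pairs $(y',z')$ make up at least a fraction $(\lambda^2/(256e))^{2d}$ of all pairs, so
$$\exp\left(\frac{W^2}{32n\lambda}\right)\leq\left(\frac{256e}{\lambda^2}\right)^{2d}\Gamma.$$
Raise both sides to the power $\lambda$. We have $\Gamma^\lambda\leq\Gamma$. Also $(256e/\lambda^2)^\lambda\leq256e$, because the logarithm of the left side has derivative $\log(256e/\lambda^2)-2>0$ on $(0,1]$. This proves (\ref{eq:pointwise}).
\end{proof}

\begin{lemma}\label{lem:dev}
Let $X_1,\ldots,X_n$ be i.i.d. from any distribution $P$ on $\mathbb{R}^p$, where $n\geq p+1$. Then
$$\mathbb{E}\exp\left(\frac{n\,\HS(\mathbb{P}_n,P)^2}{128}\right)\leq e^{14(p+1)}.$$
\end{lemma}
\begin{proof}
First fix $x_1,\ldots,x_n\in\mathbb{R}^p$, and consider the functions $f_i(u,b)=u^Tx_i+b$ on $\mathbb{R}^{p+1}$. Each vector $(\mathbb{I}_H(x_i))_{i\leq n}$, including the zero vector, is one of their patterns, as one sees by increasing $b$ slightly. Pick a point in the cell of each of these finitely many patterns. A small perturbation of the coefficients and constant terms of the $f_i$ preserves their signs at these points. It can be chosen to put the $f_i$ in general position, since this only requires finitely many determinants to be nonzero. Apply Lemmas \ref{lem:cells} and \ref{lem:pair} to the perturbed functions. Since $S(0)=0$, the quantity $V(x)=\sup_H|\sum_i\xi_i\mathbb{I}_H(x_i)|$ is at most $W$. With $\psi(t)=\exp(t^2/(128n))$, we obtain
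\begin{equation}
\mathbb{E}\psi(2V(x))\leq e^{14(p+1)}\qquad\text{for every }x=(x_1,\ldots,x_n).\label{eq:fixed}
\end{equation}

Now we symmetrize. Let $X'$ be an independent copy of the sample $X$, with the signs independent of both. The function $\psi$ is convex and increasing on $[0,\infty)$, and exchanging $X_i$ with $X_i'$ preserves the joint law. Thus, by Jensen's inequality,
$$\mathbb{E}\psi\big(n\HS(\mathbb{P}_n,P)\big)\leq\mathbb{E}\psi\bigg(\sup_H\Big|\sum_{i=1}^n\xi_i\big(\mathbb{I}_H(X_i)-\mathbb{I}_H(X_i')\big)\Big|\bigg)\leq\mathbb{E}\psi\big(V(X)+V(X')\big).$$
By convexity, the last term is at most $\mathbb{E}\psi(2V(X))$, and (\ref{eq:fixed}) finishes the proof. All the suprema are measurable, because each $\mathbb{I}_H$ is a pointwise limit of indicators of halfspaces with rational coefficients.
\end{proof}

\subsection{Proofs of Main Theorems}\label{sec:pf-main}

\begin{proof}[Proof of Theorems \ref{thm:TV} and \ref{thm:JS}]
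For TV-GAN, read $\kappa=K=0$ below. Write $P_*=P_\theta$, $\wh P=P_{\wh\theta}$, $P=(1-\epsilon)P_*+\epsilon Q$ and $r=\sqrt{p/n+\epsilon^2}$. The assumption $r^2\leq c$ implies $n\geq p+1$. By Lemma \ref{lem:dev} and Markov's inequality, with probability at least $1-e^{-nr^2}$,
$$\HS(\mathbb{P}_n,P)^2\leq\frac{128}{n}\big(14(p+1)+nr^2\big)\leq128\cdot29\,r^2\leq(61r)^2.$$
We work on this event. Since $\HS(P,P_*)\leq\epsilon\leq r$, we have $\HS(\mathbb{P}_n,P_*)\leq62r$. Proposition \ref{prop:HS} and the definition of $\wh\theta$ give $\HS(\mathbb{P}_n,\wh P)\leq\HS(\mathbb{P}_n,P_*)+\kappa/2$. Also $\kappa/2\leq Kr$ by (\ref{eq:kappa}). The triangle inequality yields
\begin{equation}
\HS(\wh P,P_*)\leq(124+K)r.\label{eq:close}
\end{equation}

Let $\delta=\|\wh\theta-\theta\|$, which we may assume is positive. The halfspace bounded by the perpendicular bisector of $\theta$ and $\wh\theta$ shows that
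$$\HS(\wh P,P_*)\geq\mathbb{P}\big(|N(0,1)|\leq\delta/2\big)\geq\frac{\delta\wedge1}{3},$$
because the standard normal density exceeds $1/3$ on $[-1/2,1/2]$. Hence $\delta\wedge1\leq3(124+K)r$, and the right side is less than $1$ by the choice of $c$. We conclude that $\delta^2\leq9(124+K)^2r^2\leq C\left(\frac pn\vee\epsilon^2\right)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellip}]
The derivation of (\ref{eq:close}) did not use normality, so that bound holds with the same probability. Let $\delta=\|\wh\theta-\theta\|/\sqrt M$, again assumed positive. Let $u$ be the unit vector along $\wh\theta-\theta$, and consider
$$f(x)=\sig\big(u^T(x-\wh\theta)/\sqrt M\big).$$
Under $P_*$, the argument of the sigmoid has the law of $sT-\delta$, where $s=\sqrt{u^T\Sigma u/M}\leq1$ and $T$ has density $h$. By symmetry, $E_{\wh P}f=1/2=\mathbb{E}\,\sig(sT)$. The function $\sig'$ is even, decreases on $[0,\infty)$, and has a $1$-Lipschitz logarithm. Therefore $\sig'(sT-t)\geq e^{-t}\sig'(T)$ for $t\geq0$. Applying (\ref{eq:unit}) to the sigmoid gives
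$$\HS(\wh P,P_*)\geq E_{\wh P}f-E_{P_*}f=\int_0^\delta\mathbb{E}\,\sig'(sT-t)\,dt\geq\alpha(1-e^{-\delta})\geq\frac{\alpha(\delta\wedge1)}{2}.$$
Take $c$ so small that $2(124+K)\sqrt c<\alpha$. Then (\ref{eq:close}) forces $\delta<1$, and so $\|\wh\theta-\theta\|\leq2\sqrt M(124+K)r/\alpha$.
\end{proof}

\end{document}
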